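# Relational Causal Models with Cycles: An Exact Lifted Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning about interconnected units that influence one another calls for a lifted graph from which independence can be read without building every instantiation of the model. Ahsan, Arbour and Zheleva (2022) proposed the σ-abstract ground graph (σ-AGG) and stated that it is sound and complete when every entity has degree at least two. We show that it can be unsound under that assumption, and that it is sound and complete for all models over a schema exactly when every skeleton of the schema is a forest. We then introduce the ω-*abstract ground graph*, which records the short cycles near the base item and summarizes long-range feedback by hub nodes. It is sound for every schema. It is complete for all models if and only if the schema has no functional cycle, with no assumption on skeletons. Separation is decidable in polynomial time for given local cycles, and is coNP-complete when only their number is bounded. For a class of queries that includes all marginal queries, one finite graph is exact over all skeletons.

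**Keywords:** Lifted Representation, Feedback, Relational Causal Model, σ-separation

## 1 Introduction

Feedback is common in networked populations. Readers shape the reception of a post, and its reception changes what they think. A relational causal model (RCM) describes such a system by a template, which is instantiated on a network, the *skeleton*, to give a *ground graph*. An analyst rarely sees the whole skeleton, and therefore needs independence statements that do not depend on its unseen parts.

Ahsan et al. (2022) introduced relational σ-separation and the σ-AGG for this purpose. Their main result, Theorem 5, states that σ-separation in the σ-AGG is equivalent to σ-separation in all ground graphs, provided that every entity has degree at least two. The equivalence fails on the schema of their running example, in which users react to posts and each post is created by one media agency.

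**Example 1.** Let the engagement of a post depend on the users who reacted to the agency's other posts. The only dependency is $D.\mathit{Sentiment}\to[\mathit{Post}].\mathit{Engagement}$, where
$$D=[\mathit{Post},\mathit{Creates},\mathit{Media},\mathit{Creates},\mathit{Post},\mathit{Reacts},\mathit{User}].$$
Consider $X=[\mathit{User}].\mathit{Sentiment}$ and $Y=[\mathit{User},\mathit{Reacts},\mathit{Post}].\mathit{Engagement}$. In the σ-AGG, the children of $X$ are the Engagement variable on the reverse of $D$ and its intersection variables. None of these involves $Y$, because a path never intersects its own prefix. So the σ-AGG reports that $X$ and $Y$ are marginally separated, at every hop threshold.

Now let Alice react to two posts of one agency. Every entity has degree two, and Alice's sentiment is a parent of the engagement of both posts.

The error comes from a short cycle in the skeleton. Feedback creates a second difficulty: influence can travel around arbitrarily long cycles, so no bounded neighborhood determines separation in a ground graph. We handle short cycles by a finite *core* and long ones by *hubs*, and obtain the following results.

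- **Soundness and completeness (Theorem 1).** The resulting ω-AGG is sound for every schema, and complete exactly for the schemas without a functional cycle. These include all many-to-many schemas and all tree-shaped schemas. For each core, a single skeleton witnesses all reported connections at once.
- **Complexity (Theorem 2).** For a given core, separation over the whole family of skeletons with that core is decidable in polynomial time. This covers locally tree-like skeletons. With a unary bound on the number of local cycles, the problem is coNP-complete.
- **A finite graph for all skeletons (Theorem 3).** No such bound is needed if each conditioning variable is single-valued or takes part in feedback that can spread through the network.
- **The scope of the σ-AGG (Theorem 4).** The σ-AGG is exact for all models over a schema if and only if all its skeletons are forests.

For arbitrary queries with no bound on local cycles, our representation is exact but infinite, and we claim no algorithm.

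## 2 Related Work

Maier et al. (2013) defined relational $d$-separation and the abstract ground graph (AGG) for acyclic models. Lee and Honavar (2015) corrected its intersection variables and their edges, and showed that even the corrected graph is incomplete. They left open how to test whether a lifted connection occurs in a ground graph. Lee and Honavar (2016) characterized Markov equivalence under a different semantics for relational paths. We keep the original bridge burning semantics.

Ahsan et al. (2022) is the closest work, and we use its definition of relational σ-separation. Its minimum-degree assumption is meant to exclude the one-to-one relationships in the counterexample of Lee and Honavar. AGGs and σ-AGGs underlie later discovery algorithms (Ahsan et al., 2023; Negro et al., 2025). Ejaz and Bareinboim (2026) study identification in relational structural causal models. To our knowledge, none of these works establishes an exact lifted criterion for cyclic models.

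For propositional models, Spirtes (1995) showed that $d$-separation can fail under feedback, and Forré and Mooij (2017) introduced σ-separation. Our Lemma 2 reformulates their idea of collapsing strongly connected components. Gerhardus et al. (2023) reduce separation in one infinite time series graph to a finite graph, whereas we quantify over a family of networks. Our proofs adapt unraveling and filtration from modal logic (Blackburn et al., 2001) and use pushdown reachability (Bouajjani et al., 1997).

## 3 Preliminaries

### 3.1 σ-separation

Graphs may be countably infinite. A path is a walk without repeated nodes, and may have length zero. We abbreviate strongly connected component as SCC.

**Definition 1 (σ-separation; Forré and Mooij, 2017).** A walk in a directed graph is *σ-open* given $Z$ if

1. its ends are outside $Z$,
2. each collider on it is in $Z$ or is an ancestor of $Z$, and
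3. each of its edges with tail in $Z$ lies within an SCC.

Sets $X$ and $Y$ are *connected* given $Z$ if a σ-open path joins them, and *separated* otherwise.

Two nodes are joined by a σ-open walk if and only if they are joined by a σ-open path (Bongers et al., 2021, Appendix A). Openness is certified by finitely many edges, so this also holds in infinite graphs. Our results are graphical and use no faithfulness assumption.

### 3.2 Relational Causal Models

A schema has entity classes, relationship classes, attributes on either kind of class, and cardinalities. Its *schema graph* $H$ joins each relationship class to its two or more distinct participating entity classes. We assume that $H$ is connected, since its components do not interact, and write $n$ for its number of vertices.

A *step* is an ordered pair of adjacent classes. It is *multiple* if it leads from an entity class to a relationship class in which that class has cardinality many. All other steps are *single*.

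A *fragment* is an undirected graph of *items*, each with a class, such that adjacent items have adjacent classes and each item has at most one neighbor along each single step. A *skeleton* is a finite fragment in which every relationship item has all its participants. Two relationship items may share their participants.

A fragment is *closed* if every item has a neighbor along every single step from its class. A closed skeleton is *$\delta$-saturated* if every item also has at least $\delta$ neighbors along every multiple step from its class. A 2-saturated skeleton meets the minimum-degree assumption whenever the schema allows every entity class degree two.

A *relational path* is a walk $P=[I_0,\dots,I_m]$ in $H$ in which $I_{t-1}=I_{t+1}$ only if $(I_t,I_{t+1})$ is multiple. It has $|P|=m$ hops. We write $\tilde P$ for its reverse and $+$ for concatenation at a shared class. The class sequence of any non-backtracking walk in a fragment is a relational path.

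The *traversal* of $P$ from an item $i$ has layers $\Lambda_0,\dots,\Lambda_m$. Here $\Lambda_0=\{i\}$, and $\Lambda_t$ consists of the items of class $I_t$ that are adjacent to $\Lambda_{t-1}$ and lie in no earlier layer. The *terminal set* is $P|_i=\Lambda_m$. We use four elementary facts.

- **(F1)** If $j\in P|_i$, some path from $i$ to $j$ visits the layers in order. We call it a *witness*. In a forest, every path with class sequence $P$ is a witness.
- **(F2)** $P|_i$ depends only on the ball of radius $|P|$ around $i$.
- **(F3)** Let $i\in F\subseteq F'$, and suppose that every path of $F'$ with at most $|P|$ edges and both ends in $F$ lies in $F$. Then $P|_i$ computed in $F$ is the restriction to $F$ of $P|_i$ computed in $F'$.
- **(F4)** Every cycle in a ball of radius $r$ is a sum modulo two of cycles of length at most $2r$ in that ball.

The first three follow by induction on the layers. For (F4), use a breadth-first spanning tree and the fact that fragments are bipartite.

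An RCM $\mathcal M$ is a finite set of *dependencies* $D.A\to[I].A'$ over a schema. Here $D$ is a relational path from $I$, and $A\ne A'$ if $|D|=0$. Cycles are allowed. We write $q$ for the sum of $|D|$ over all dependencies.

### 3.3 Ground Graph and σ-Abstract Ground Graph

The ground graph $GG(F)$ of a fragment has a node $i.A$ for each item $i$ and each attribute $A$ of its class. A dependency $D.A\to[I].A'$ gives an edge $j.A\to i.A'$ whenever $j\in D|_i$.

A *query* $(\mathbf X,\mathbf Y,\mathbf Z)$ consists of three finite sets of relational variables $P.A$ whose paths start at one class $B$. It is *separated at* $(s,b)$, for a skeleton $s$ and an item $b$ of class $B$, if $\mathbf X|_b$ and $\mathbf Y|_b$ are separated given $\mathbf Z|_b$ in $GG(s)$. *Relational σ-separation* means separation at every $(s,b)$.

The σ-AGG has a node for each relational variable up to a hop threshold. A dependency $D.A\to[I].A'$ gives an edge $P'.A\to P.A'$ by the *extend* rule: for some $P_0,U,V$,
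$$P=P_0+U,\qquad P'=P_0+V,\qquad D=\tilde U+V. \tag{1}$$
For each pair of variables whose terminal sets can intersect, there is also an intersection variable, which inherits the edges of both. A query is evaluated after adding to each of its three sets the intersection variables of its members.

## 4 Exact Abstraction of Relational Systems With Cycles

We fix a bound $h$ on the hops of query paths and a radius $\rho\ge h+3q$.

### 4.1 Cores

**Definition 2 (Core).** A *core* is a finite connected fragment with a base item $b$ of class $B$, in which all items are within distance $\rho$ of $b$ and no item other than $b$ is a leaf. Its *rank* is its number of independent cycles. The core of $(s,b)$ is obtained from the ball of radius $\rho$ around $b$ by repeatedly deleting leaves other than $b$. Its rank is the *local rank* of $(s,b)$.

Local rank zero means that the ball is a tree. A core of rank $k$ has at most $1+2k\rho$ items, since it is covered by the breadth-first paths to the ends of its $k$ non-tree edges.

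**Definition 3 (Free extension).** For a finite connected fragment $F$, we obtain $T(F)$ by recursively adding *children*. Each item receives one child along each single step for which it has no neighbor yet, and infinitely many along each multiple step. The *address* of an item is $(u,P)$, where $u$ is the nearest item of $F$ and $P$ is the class sequence of the path from $u$ to it. Its *depth* is $|P|$.

Two items with the same address are exchanged by an involutive automorphism fixing $F$: swap the isomorphic subtrees at which their paths diverge.

When $F$ is one item, $T(F)$ is the *universal tree* $T$. Every tree fragment embeds in $T$, and every class-preserving isomorphism between finite subtrees of $T$ extends to an automorphism.

### 4.2 Spreading Feedback

The *attribute graph* has an edge $A\to A'$ for each dependency $D.A\to[I].A'$. We call its SCCs *components*.

**Definition 4 (Spreading).** A component $C$ is *spreading* if, over all fragments, directed ground paths with attributes in $C$ join items at unbounded distance. An attribute in such a component is spreading, and so is a node carrying it. An edge is spreading if both its attributes lie in the same spreading component.

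Mutual influence between users and the posts they react to is spreading. Mutual influence between an agency and its own posts is not.

**Lemma 1.** *A directed ground path without spreading edges joins items at distance at most $q$.*

*Proof.* Choose a witness for each edge and concatenate the witnesses. Lift this walk to the universal cover of the fragment, embedded in $T$. By (F1) we obtain a directed path in $GG(T)$ with the same attributes, and its ends are at least as far apart.

Suppose that their distance exceeds $q$. Each edge of the geodesic between them is crossed forward by some witness. Label it by that dependency and the position of the crossing. There are only $q$ labels, so two geodesic edges share a label, and they come from different witnesses.

Let $\gamma$ be an automorphism of $T$ taking the earlier witness to the later one. It maps one of the two geodesic edges to the other and preserves their direction along the geodesic. The segment spanning both edges and its images under powers of $\gamma$ overlap consecutively in an edge. They therefore form an infinite path, along which $\gamma$ translates.

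Let $z$ be the tail of the earlier ground edge. Our directed path leads from $z$ to $\gamma z$, so $z$ has a directed walk to every $\gamma^m z$ within one component. That component is spreading, and so is the earlier edge. This is a contradiction. ∎

### 4.3 ω-Abstract Ground Graph

Let $GG^+(F)$ be $GG(F)$ together with one *hub* $\omega_C$ for each component $C$ and the following edges:

- $\omega_C\to\omega_{C'}$ whenever $C\ne C'$ and the attribute graph has an edge from $C$ to $C'$;
- for spreading $C$, edges in both directions between $\omega_C$ and every node with attribute in $C$.

Hubs belong to no query set.

**Definition 5 (ω-Abstract Ground Graph).** For a core $K$, the ω-AGG $L(K)$ is obtained from $GG^+(T(K))$ by deleting nodes of depth greater than $\rho$ and merging nodes with the same address and attribute. For $k\in\{0,1,\dots,\infty\}$, $L^k$ is the disjoint union of the graphs $L(K)$ over the cores of rank at most $k$, up to isomorphism.

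The graph $L^k$ is finite when $k$ is finite. The edges of $L(K)$ can be listed directly. A dependency $D.A\to[I].A'$ gives $(u',P').A\to(u,P).A'$ exactly when

- **(E1)** $u=u'$ and (1) holds, or
- **(E2)** $u\ne u'$ and $D=\tilde P+D_0+P'$, with $u'\in D_0|_u$ computed in $K$.

For (E1), apply (F1) and (F3) to the tree hanging from $u$. The paths $U$ and $V$ can be followed through different children, because if they start with the same step, then $D$ turns back there and the step is multiple. For (E2), the traversal enters $K$ only through $u$, proceeds in $K$ as a traversal from $u$, and enters the tree at $u'$ only through $u'$.

In the same way, an item with address $(u,P)$ lies in $Q|_b$ exactly when
$$Q=Q_0+P\quad\text{with } u\in Q_0|_b \text{ computed in } K. \tag{2}$$
A query therefore determines three node sets of $L(K)$, on which we evaluate ordinary σ-separation. For $K=\{b\}$, the graph $L(K)$ is the σ-AGG with hubs in place of intersection variables.

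### 4.4 Soundness and Completeness

A *functional cycle* is a cycle of $H$ whose steps are all single in one of its two directions. Completeness uses the following assumption.

**A 1.** *The schema has no functional cycle.*

Under A1, a relational path of single steps repeats no class. Hence the *closure* $\mathrm{cl}(x)$, consisting of the items reachable from $x$ by single steps, is finite and has radius less than $n$. Every finite subset of $T(F)$ then lies in a finite connected closed subgraph containing $F$.

We first restate σ-connection. Call a directed path *free* if none of its nodes, except possibly the last, is in $Z$. Two nodes are *linked* if

- **(T)** some node, the *top*, has free paths to both, or
- **(S)** both are in $Z$ and they lie in the same SCC.

A *chain* is a sequence of consecutively linked nodes from $X\setminus Z$ to $Y\setminus Z$ whose inner nodes are in $Z$.

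**Lemma 2.** *In any directed graph, $X$ and $Y$ are connected given $Z$ if and only if there is a chain.*

*Proof.* Given a chain, replace each (T) link by its two paths and each (S) link by a directed path inside the SCC. Colliders occur only at inner nodes of the chain, and edges with tail in $Z$ occur only inside SCCs. So the walk is σ-open.

Conversely, let $v_0,\dots,v_r$ be a σ-open path and put $W=Z\cup\{v_0,v_r\}$. Each node $v$ on it has a free path to some $w(v)\in W$, with $w(v)=v$ for $v\in W$. Consider an edge $v\to v'$ of the path.

If $v\notin Z$, then $w(v)$ and $w(v')$ are linked with top $v$. If $v\in Z$, follow a directed path from $v'$ back to $v$ up to its first node $z$ in $Z$. Then $v$ and $z$ are linked by (S), and $z$ and $w(v')$ are linked with top $v'$.

Thus a sequence of links within $W$ joins $v_0$ to $v_r$, and a shortest such sequence is a chain. ∎

The next three lemmas build skeletons. Given a walk $W$ in $H$, a *greedy walk* along $W$ in $T(F)$ takes the unique neighbor at each single step and an unvisited child at each multiple step.

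**Lemma 3.** *Assume A1.*

1. *If a greedy walk along a relational path $P$ leads from $i$ to $j$, then $j\in P|_i$ and $i\in\tilde P|_j$.*
2. *Repeatedly delete backtracks from a greedy walk along $W$, leaving $r$ steps. The second step of each deleted backtrack is single. The walk ends at depth at least $r-n$, and every walk with class sequence $W$, in any fragment, has ends at distance at most $r$.*
3. *If $C$ is spreading and $A\in C$, every node of $GG(T(F))$ with attribute in $C$ has descendants and ancestors with attribute $A$ at arbitrarily large depth.*

*Proof.* (1) The walk $x_0,\dots,x_m$ does not backtrack, because $P$ turns back only by multiple steps. Let $x_0,\dots,x_c$ be its maximal initial run of single steps. These items have distinct classes. The rest of the walk descends a subtree that can be entered only through $x_c$.

In the traversal from $x_0$, each $x_t$ with $t\le c$ lies in layer $t$, since earlier layers have other classes. Each later $x_t$ can first be reached only from $x_{t-1}$, so it also lies in layer $t$.

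In the traversal from $x_m$, each $x_t$ with $t\ge c$ is at distance $m-t$ and so lies in layer $m-t$. The remaining items can occur only in layers beyond $m-c$, and those layers have distinct classes. So they too occur in their intended layers.

(2) A step arriving at a visited item is single. The corresponding backtrack is therefore forced in every walk with the same class sequence, which gives the distance bound. The reduced walk begins with fewer than $n$ single steps. If it continues, it enters a child and keeps descending.

(3) Take a directed ground path with attributes in $C$ whose ends are at distance $r$. From the given node, greedily follow dependencies to the first attribute of this path, then the dependencies of the path itself, and then dependencies leading to $A$. The last stage needs at most $q$ hops. By (1) this is a directed walk, and by (2) it ends at depth at least $r-n-q$. Following dependencies backward gives ancestors. ∎

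Call $F'\supseteq F$ a *$g$-extension* of $F$ if every cycle of length at most $g$, and every path of length at most $g$ with both ends in $F$, lies in $F$. This relation is transitive. By (F3), when $g\ge\max(h,q)$ it preserves ground edges and query membership on $F$.

**Lemma 4.** *Assume A1. Let $F$ be finite, connected and closed, and let $v,v'$ be nodes of $GG(F)$ with attributes in the same spreading component. For every $g$, some finite connected closed $g$-extension of $F$ has a directed ground path from $v$ to $v'$.*

*Proof.* We may assume $g\ge2q$. By Lemma 3, choose in $GG(T(F))$ a descendant $x.A$ of $v$ and an ancestor $y.A$ of $v'$ with
$$\mathrm{depth}(x)>g+n,\qquad \mathrm{depth}(y)>\mathrm{depth}(x)+g+2n.$$
Let $F_1\subseteq T(F)$ be finite, connected and closed, and contain $F$ and witnesses for both directed paths.

The closures $\mathrm{cl}(x)$ and $\mathrm{cl}(y)$ are at distance greater than $g$ from $F$ and from each other. Each is a copy of the tree of relational paths of single steps from the class of $x$. Identify them, taking $x$ to $y$. Call the result $F'$ and the identified tree $J$. Single steps from a closure stay inside it, so $F'$ is a closed fragment.

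A cycle meeting $J$ has a segment that leaves $J$ and returns. In $F_1$ this segment joins $\mathrm{cl}(x)$ to $\mathrm{cl}(y)$, because $F_1$ has no cycle outside $F$. So the cycle is longer than $g$. Paths of length at most $g$ from $F$ do not reach $J$. Hence $F'$ is a $g$-extension of $F$.

It remains to check that each edge of the two directed paths survives. Let $i$ be the item at its head. If $i$ is farther than $q$ from $J$, apply (F2). Otherwise the ball of radius $q$ around $i$ avoids $F$, so it is a tree by (F4). The old witness is still a path, and (F1) and (F2) apply. The two directed paths now meet at $x.A=y.A$. ∎

**Lemma 5.** *Under A1, every finite connected fragment has a $\delta$-saturated $g$-extension, for all $\delta,g\ge1$.*

*Proof.* Let $\lambda(I)$ be the largest number of steps with multiple reverse on a walk of single steps from $I$. It is finite, since repeating such a step would give a functional cycle. If $E$ participates in $R$, then $\lambda(R)=\lambda(E)$ when $(E,R)$ is single, and $\lambda(R)>\lambda(E)$ otherwise.

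Take $(\delta+1)^{\lambda(I)}$ items of each class $I$, and distribute the items of each relationship class evenly over each participating class. This skeleton is $(\delta+1)$-saturated. Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite. Let $s_0$ be such a cover with girth greater than $g$.

Close the given fragment inside its free extension. For each of its entities $e$ and each multiple step $(E,R)$ from the class of $e$, add $\delta$ copies of $s_0$. In each copy, replace the $E$-participant of one $R$-item by $e$. Each copy is attached by a single edge, and all required degrees are at least $\delta$. ∎

We can now replace hubs by actual feedback loops.

**Lemma 6.** *Assume A1, and let $F$ be a finite connected fragment with base $b$. For all $\delta,g\ge1$, there is a $\delta$-saturated $g$-extension $s$ of $F$ such that every query connected in $GG^+(T(F))$ is connected at $(s,b)$.*

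*Proof.* We may assume $g\ge\max(h,q)$. There are finitely many queries with at most $h$ hops. For each connected one, fix a chain and directed paths certifying its links.

*Removing edges between hubs.* These edges lie on no directed cycle, so they occur only in (T) links. Consider a maximal run $\omega_C\to\dots\to\omega_{C'}$ on a free path. The component $C'$ is spreading, and so is $C$ unless the run starts at the top.

By Lemma 3 and the connectedness of $H$, there is a node $z$ with attribute in $C$ and depth greater than $h+q$. Greedily follow a path of the attribute graph from $z$ into $C'$, and then enter $\omega_{C'}$. This takes at most $q$ hops and stays at depth greater than $h$, so it is free.

If $C$ is spreading, replace the run by $\omega_C\to z$ followed by this path. Otherwise both paths of the link start with such a run, and we use one $z$ as their new top. All remaining hubs are spreading, and no edge between hubs is used.

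*Closing the loops.* Let $F_0\subseteq T(F)$ be finite, connected and closed, and contain $F$ and all items now used. Apply Lemma 4 successively to all ordered pairs of nodes on $F_0$ with attributes in a common spreading component. Then apply Lemma 5 to obtain $s$.

For each spreading $C$, the nodes on $F_0$ with attributes in $C$ lie in one SCC of $GG(s)$. Join a hub to them in both directions. By (F3), all our chains are chains of the enlarged graph.

*Deleting the hubs.* Each hub $\omega$ is now attached to a single SCC, so deleting it changes no ancestor relation among the other nodes. Suppose that a σ-open path visits $v,\omega,v'$. Choose the names so that it uses $\omega\to v'$, unless $\omega$ is a collider. Replace these two edges by a directed path from $v$ to $v'$ inside their SCC.

A new collider can arise only at $v'$, and only if $\omega$ was a collider. In that case $v'$ is, like $\omega$, an ancestor of $\mathbf Z|_b$. So the new walk is σ-open. Deleting the hubs one at a time proves the lemma. ∎

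**Theorem 1.** *Let $\mathcal M$ be a possibly cyclic RCM and $K$ a core.*

1. *For every schema, a query separated in $L(K)$ is separated at every $(s,b)$ with core $K$.*
2. *Under A1, for all $\delta,g\ge1$ there is a $\delta$-saturated $g$-extension $s$ of $K$ such that $(s,b)$ has core $K$, and the queries separated at $(s,b)$ are exactly those separated in $L(K)$.*
3. *If A1 fails, then for some choice of attributes, dependencies and core, a query is connected in the ω-AGG but separated at every $(s,b)$ with that core.*

*In particular, under A1, a query is separated in $L^k$ if and only if it is separated at every $(s,b)$ of local rank at most $k$. For $k=\infty$ this is relational σ-separation. The equivalence also holds when only $\delta$-saturated skeletons are considered.*

*Proof.*

**Soundness:** Let $(s,b)$ have core $K$. Its ball of radius $\rho$ is $K$ with trees attached, so it embeds in $T(K)$. Map each ground node on the ball to its address and attribute in $L(K)$. By (F2) and (F3), this preserves membership and non-membership in the query sets. It also preserves every edge whose head is within distance $h+2q$ of $b$. By Lemma 2, it suffices to show that it preserves links between query nodes $v,v'$, which lie within distance $h$ of $b$.

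For an (S) link, the two attributes lie in one component. If it is spreading, the images lie in one SCC through its hub. Otherwise, by Lemma 1, the directed paths between $v$ and $v'$ stay within distance $h+q$ of $b$ and are preserved.

For a (T) link with top $t$, consider either free path. If it has no spreading node, it stays within distance $h+q$ and is preserved. Otherwise let $w$ be its last spreading node. The part from $w$ onward is preserved by Lemma 1, and the hub of $w$ points to the image of $w$. By the edges between hubs, the hub of any node up to $w$ then has a free path to the image of the endpoint. There are three cases.

- If neither path has a spreading node, both are preserved.
- If both have one, the hub of $t$ is a top in $L(K)$.
- If just one has, the other is preserved and $t$ lies within distance $h+q$ of $b$. The segment from $t$ to the first spreading node lies within distance $h+2q$ and is preserved. That node is either the endpoint or unconditioned, and in the latter case we continue through its hub.

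Thus chains map to chains, which proves (1).

**Completeness:** Automorphisms fixing $K$ act transitively on each address. So an edge of $L(K)$ lifts to $GG^+(T(K))$ with either one of its ends prescribed. We lift a chain link by link.

For a (T) link, lift one path backward from the current node to a top, and then lift the other forward. For an (S) link, lift the two directed paths consecutively from the current node $v$. We pass through a lift $v'$ of the next node and arrive at a node $v''$ with the address and attribute of $v$. If $v''\ne v$, the involution exchanging them turns this walk into one from $v''$ to $v$. So $v$ and $v'$ lie in one SCC.

Every query connected in $L(K)$ is therefore connected in $GG^+(T(K))$. Apply Lemma 6 to $K$, increasing $g$ to at least $2\rho$. By (F4), all cycles in the ball of radius $\rho$ lie in $K$, so $(s,b)$ has core $K$. Together with (1), this proves (2).

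**Necessity of A1:** Let $P$ go once around a functional cycle from $B$ by single steps. Take the dependencies $P.A\to[B].A'$ and $P.A'\to[B].A$. Repeating $P$ along a path-shaped fragment shows that $\{A,A'\}$ is spreading.

Let $K$ be the cycle itself, with one item per class. In every skeleton containing $K$, the traversal of $P$ is forced around $K$ back to $b$, so $P|_b=\emptyset$. Hence $b.A$ and $b.A'$ have no parents and are marginally separated. In $L(K)$ the hub is their common parent. ∎

The hubs cannot be omitted, even at large girth. On the schema of Example 1, let Engagement depend only on Engagement, along
$$D=[\mathit{Post},\mathit{Creates},\mathit{Media},\mathit{Creates},\mathit{Post}]+Q,\qquad Q=[\mathit{Post},\mathit{Reacts},\mathit{User},\mathit{Reacts},\mathit{Post}].$$
In a tree, the variables $[\mathit{Post}].\mathit{Engagement}$ and $Q.\mathit{Engagement}$ have disjoint sets of ancestors, reached by $D+\dots+D$ and $Q+D+\dots+D$. The hub connects them, and Theorem 1 realizes this connection in skeletons of arbitrarily large girth.

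### 4.5 Complexity of Relational σ-separation

The graph $L(K)$ may have exponentially many nodes, but it need not be built.

**Theorem 2.** *Assume A1 and take $\rho=h+3q$. The schema, model and query are part of the input.*

1. *Given a core $K$, separation at all $(s,b)$ with core $K$ is decidable in polynomial time.*
2. *Given $k$ in unary, separation at all $(s,b)$ of local rank at most $k$ is coNP-complete.*

*Proof.* (1) By equation (2), only polynomially many nodes of $L(K)$ belong to the query. By Lemma 2, it suffices to compute the links among them. We use the fact that reachability of a set of pushdown configurations, given by a finite automaton, is decidable in polynomial time (Bouajjani et al., 1997).

Represent $(u,P).A$ by control state $(u,A)$ and stack $P$. Each stack symbol also records the preceding class and the depth. It records the entire stack word when that word is a contiguous part of a query path. The alphabet has polynomial size. The control state and top symbol determine which pushes give addresses of depth at most $\rho$, and whether the current node is conditioned.

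Intermediate control states hold a position in a dependency. An (E1) edge pops part of the stack and then pushes. An (E2) edge empties the stack, makes a precomputed move in $K$, and then pushes. An edge to a hub empties the stack, and an edge from a hub pushes any admissible address. Edges between hubs change only the control state. Edges can be followed backward in the same way.

An (S) link is two reachability tests. A (T) link is one test with a backward phase followed by a forward phase, in which edges with conditioned tails are forbidden.

It remains to find the spreading components. By Lemma 1 and the lifting in its proof, $C$ is spreading exactly when a directed path in $GG(T)$ with attributes in $C$ joins items at distance greater than $q$. Test this from each attribute of $C$ with the same system on a one-item core, without hubs or a depth limit, recording depth only up to $q+1$.

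(2) For membership, guess a core with at most $1+2k\rho$ items in which the query is connected, and apply (1).

For hardness we use Hitting Set (Karp, 1972), with sets $U_1,\dots,U_m\subseteq\{1,\dots,N\}$ and budget $k$. Take entity classes $B,I$ and many-to-many relationships $R_0,\dots,R_N$ between them. Give $I$ the zero-hop dependencies $A_{t-1}\to W_t\leftarrow A_t$ for $1\le t\le m$, and put
$$\mathbf X=\{[B,R_0,I].A_0\},\quad \mathbf Y=\{[B,R_0,I].A_m\},\quad \mathbf Z=\{[B,R_e,I].W_t: 1\le t\le m,\ e\in U_t\}.$$
The query is connected at $(s,b)$ exactly when some item is joined to $b$ by $R_0$ and by $R_e$ for all $e$ in a hitting set. A hitting set of size $r$ forces local rank at least $r$, and the skeleton consisting of just these relationships has local rank $r$. ∎

For many queries the bound on the local rank can be dropped.

**Theorem 3.** *Assume A1. Suppose that each variable in $\mathbf Z$ has a spreading attribute or a path consisting of single steps. Then one can compute a number $k^*$ such that the query is relationally σ-separated, over all skeletons, if and only if it is separated in the finite graph $L^{k^*}$.*

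The proof is in the Appendix. The theorem covers all marginal queries. In the cyclic model of Ahsan et al. (2022), it covers all queries that condition only on sentiments and engagements.

### 4.6 The Scope of the σ-AGG

**Theorem 4.** *Fix the classes and cardinalities of a schema, and a hop threshold that is at least $2n$ or unlimited. The σ-AGG is sound and complete for all attributes, dependencies and queries if and only if every skeleton is a forest. Otherwise, either it is incomplete for some model, or it is unsound for some model on $\delta$-saturated skeletons for every $\delta$.*

*Proof.* We distinguish three cases.

*There is a functional cycle $Q=[I_0,\dots,I_c]$, with $I_c=I_0$ and all steps single.* Then $H$ is itself a skeleton with a cycle. We adapt the failure of co-intersectability observed by Lee and Honavar (2015).

Put $P=[I_0,I_{c-1}]$ and $P'=[I_0,\dots,I_{c-1}]$, and take the one dependency $P.A\to[I_0].A'$. Rule (1) gives $P'.A\to Q.A'$. The paths $P$ and $P'$ intersect in $H$, and their intersection variable inherits this edge. So the σ-AGG marginally connects $P.A$ and $Q.A'$.

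All ground edges lead from $A$ to $A'$, so a ground connection must be one edge $j.A\to i.A'$. Here $j$ is adjacent to both $b$ and an item $i\in Q|_b$. The step $(I_{c-1},I_0)$ is single, so $i=b$. But $b\notin Q|_b$. Hence the σ-AGG is incomplete.

*A1 holds and some relational path has $2n$ hops.* Its first $n$ steps include a multiple step, and its last $n$ steps include one with multiple reverse. So it contains a subpath $P=[E,R,\dots,R',E']$ with $(E,R)$ and $(E',R')$ multiple.

A cycle $x_0,\dots,x_m=x_0$ with class sequence $P+\tilde P+P+\tilde P$ is a fragment. Let $s$ be a $\delta$-saturated $m$-extension of it. Put $b=x_0$, let $D$ be the class sequence of $x_1,\dots,x_m$, and take the one dependency $D.A\to[R].A'$.

The class of $x_2$ is not $E$, so in the cycle the traversal of $D$ from $x_1$ moves forward one item at a time and ends at $b$. By (F3), $b.A\to x_1.A'$ is an edge of $GG(s)$, connecting $[E].A$ and $[E,R].A'$.

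In the σ-AGG, $[E].A$ has no intersection variables. Its only children are $\tilde D.A'$ and the intersection variables of $\tilde D.A'$. None involves $[E,R].A'$, since $[E,R]$ is a proper prefix of $\tilde D$. So the σ-AGG reports marginal separation and is unsound.

*A1 holds and all relational paths have fewer than $2n$ hops.* Every skeleton is a forest, since a cycle would give arbitrarily long relational paths. There are therefore no intersection variables, and the only core is $\{b\}$. Distances are bounded, so no component is spreading. For $\rho\ge2n$, the graph $L(\{b\})$ is the σ-AGG together with hubs that are disconnected from it. Theorem 1 gives soundness and completeness. ∎

Both counterexamples become cyclic models if we add two unrelated attributes of one class that depend on each other. Every nonempty finite forest skeleton has an entity of degree at most one. So on the schemas where the σ-AGG is exact, no nonempty skeleton meets the minimum-degree assumption.

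## 5 Conclusion

A lower bound on degrees does not make the σ-AGG exact. Replacing its intersection variables by cores, and adding hubs for spreading feedback, gives a representation that is always sound and is complete exactly in the absence of functional cycles. Once the cycles near the base item are fixed, the effect of all longer feedback loops can be computed in polynomial time. Exact representations for schemas with functional cycles, and structure learning from the ω-AGG, are left for future work.

## Appendix A. Proofs

Let $d$ be the number of dependencies and $a$ the number of attributes. Put $\nu=(q+d)(q+1)^q$ and $\beta=\nu(2\nu+1)^{2q}$.

**Lemma 7.** *Under A1, every directed ground path without spreading edges can be shortened to at most $\beta$ edges by skipping inner nodes.*

*Proof.* Let $D$ be the path of a dependency inside a component that is not spreading. We claim that $D$ has no stretch that begins with a multiple step and ends with a step whose reverse is multiple.

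Suppose that it does. Then so does $\tilde D$. Greedily follow a closed walk of the attribute graph through this dependency $m$ times. By Lemma 3(2), no deletion of a backtrack touches a copy of the stretch: it contains no backtrack, its first step cannot end one, and its last step cannot begin one. The walk ends at depth at least $2m-n$, so the component is spreading. This proves the claim.

Thus $D$ consists of single steps followed by steps with single reverses. In a traversal of $D$, the layers of the first part have at most one item each, and the layers of the second part have distinct classes. Hence every path with class sequence $D$ is a witness.

Now shorten the given path as far as possible and fix witnesses for its edges. A dependency between different components occurs at most once. Suppose that $r$ edges from another dependency have the same item at the same position of their witnesses.

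List these edges in order. Let $U_t$ and $V_t$ be the sets of items of the $t$-th witness strictly on the tail side and the head side of the shared item. Then $U_t\cap V_t=\emptyset$. Also $U_t\cap V_{t'}\ne\emptyset$ for $t<t'$, since otherwise splicing the two witnesses would shorten the path.

This forces $r\le(q+1)^q$, a weak form of the two-families theorem of Frankl (1982). Indeed, one item of $U_1$ lies in at least $(r-1)/q$ of the later sets $V_t$, and in none of the corresponding sets $U_t$. Keep those pairs, delete that item, and use induction on the size of the $V_t$.

Each item therefore lies on at most $\nu$ witnesses. Lift their concatenation to $T$. By Lemma 1, the visited subtree has radius at most $2q$, and its degrees are at most $2\nu$. It has at most $(2\nu+1)^{2q}$ items, so there are at most $\beta$ witnesses. ∎

*Proof of Theorem 3.* By Theorem 1, it suffices to show that a query connected at some $(s,b)$ is connected at a pair of computably bounded local rank. Let $F$ be the connected component of $b$ in $s$, closed inside its free extension. By (F3), $GG(F)$ has a chain.

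*Bounding the chain.* We pass to $GG^+(F)$. Any two conditioned nodes of one spreading component are linked through its hub, so we can shorten the chain to keep at most two from each. There are at most $|\mathbf Z|$ other conditioned nodes, because a path of single steps has at most one terminal item. So at most $2a+|\mathbf Z|+1$ links remain.

Each original link that remains is certified by two directed ground paths. Reroute each through hubs between its first and last spreading nodes, and shorten the remaining pieces by Lemma 7. Free paths stay free. The chain now uses at most $4\beta(2a+|\mathbf Z|+1)$ ground edges.

Fix one traversal certifying each of these edges, and one traversal from $b$ for each query variable. Their number is at most
$$m=4\beta(2a+|\mathbf Z|+1)+|\mathbf X|+|\mathbf Y|+|\mathbf Z|.$$

*Bounding the fragment.* Label each item by the layer, if any, that it occupies in each of these traversals. The *type* of an item consists of its class and, for each relational path of single steps from that class, the label of the item that the path reaches. The zero-hop path is included. There are at most
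$$\tau=n\,(h+q+2)^{m n^n}$$
types. Let $\bar F$ be the quotient of $F$ by type.

Let $y$ be the neighbor of $x$ along a single step. A path of single steps from $y$ either starts by returning to $x$ or extends the step from $x$ to $y$. So the type of $x$ determines the type of $y$, and $\bar F$ is a connected fragment.

The layers of each fixed traversal are unions of types. Their images are the layers of the corresponding traversal in $\bar F$, by induction on the layer. Indeed, an edge of $\bar F$ from the image of layer $t-1$ to an item of the next class is the image of an edge of $F$ from layer $t-1$. The other end of that edge lies in layer $t$ unless it lies in an earlier layer. Conversely, every item of layer $t$ has a neighbor in layer $t-1$.

The quotient thus preserves the ground edges used by the chain, as well as membership and non-membership in the query sets. So the query has a chain in $GG^+(\bar F)$, and hence in $GG^+(T(\bar F))$. Lemma 6 gives a $2\rho$-extension of $\bar F$ in which it is connected. By (F4), all cycles in the ball of radius $\rho$ lie in $\bar F$, so the local rank is at most $k^*=\tau^2$. ∎
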